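# Limits of relay planning for single-anchor cooperative localization: A three-halves law and a matching formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well mobile relays can localize a leader that patrols far from a single anchor. The team consists of $N$ planar point robots with noisy motion and range-only links of limited range. The leader is about $d$ link ranges from the anchor, and the followers must stay within $r\ge 2d$ link ranges of the anchor. The ratios of speed to link range and of ranging noise to motion noise are fixed. After a transient, the smallest expected trace of the leader's Kalman covariance over all open-loop plans is shown to be of order

$$\sigma^2\Big[\frac1N+\min\Big\{\frac dN,\Big(\frac dN\Big)^{3/2}\Big\}+\frac{d^2}{Nr}\Big],$$

where $\sigma^2$ is the motion noise variance. This holds when links are determined by the planned positions, and also for random links when the noise accumulated over the horizon is small compared with the link range. For $N^{1/3}\le d\le N$, attaining the three-halves rate requires followers to travel out to order $\sqrt{dN}$ link ranges. Keeping them near the patrol area loses a factor of up to order $N^{1/3}$. The lower bounds also have versions for arbitrary feedback planners at any noise level.

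## I. Introduction

A robot working beyond the reach of fixed infrastructure can remain localized if teammates carry position information to it. Zhang, Zhang, Siegwart and Chung [1] study such a task. A leader patrols outside the range of a single anchor, and a follower is steered as a relay. Their adaptive power series expansion (APSE) computes the probability of each future link. In simulation, it lowers the mean trace of the leader's covariance by about 57% relative to a deterministic link predictor.

A comparison between predictors leaves two questions open:

1) How small can the leader's uncertainty be made by any predictor and any planner?

2) Where should additional followers be sent?

The **main finding** is that relays can be more effective than averaging alone would suggest. As intuition, spread the team over a chain of $d$ hops. Each hop then has about $(N/d)^2$ links, so the chain measures its own length with variance of order $d^3/N^2$ per step. A large escort around the leader has a centroid that drifts with variance of order $1/N$ per step. Averaging over $\tau$ steps gives $d^3/(N^2\tau)+\tau/N$, whose minimum is of order $(d/N)^{3/2}$.

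Two obstacles separate this calculation from a theorem. Robots can cluster and disperse over time, which might beat a uniform chain. Also, a chain measures only distance, and no range measurement detects a rotation of the whole team about the anchor. The contributions address both:

1) **Two lower bounds.** A relay floor holds for the filter covariance under every motion and every topology allowed by the disk model (Theorem 1). A rotation floor holds for teams that stay within a given radius, including for the true error of any estimator (Theorem 2).

2) **A matching plan.** A formation of nested triangles acts as a lever and attains these floors up to a constant factor (Theorem 3). This result assumes point robots, fixed speed and noise ratios, and either deterministic links or small accumulated noise.

## II. Related Work

Three lines of work are closest to this paper.

**Performance Limits:** Mourikis and Roumeliotis [2] bound the covariance of a team for a given graph of relative position measurements. Barooah and Hespanha [3] use effective resistance to determine how error grows with distance from a reference in static graphs. Shen, Mazuelas and Win [4] describe the Fisher information of a moving network. Wang et al. [5] study error evolution under measurement scheduling, and Ekambaram et al. [6] study the effect of adding nodes. These analyses take the graph or the mobility as given. We are not aware of an earlier tight bound in team size and distance that is optimized over all follower motions.

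**Planning for Localization:** Fisher information and rigidity guide deployment in [7] and path planning in [8]. Besides [1], planners with range-limited cooperation include [9] and the escort planner CONSORT [10]. They compute plans for particular instances, whereas the present paper determines how the optimum scales.

**Unobservable Motions and Proof Techniques:** It is well known that navigation from one ranging beacon depends on motion [11], and that relative measurements cannot correct the drift of a team's centroid [2], [12]. Lemma 1 below is the Dirichlet principle behind the electrical analogy in [3]. Lemma 2 adapts the running maximum of Riesz's rising sun lemma [13]. The second part of Theorem 2 is a van Trees argument [14] along rotations. The shuttling groups in Section V are a form of message ferrying [15].

## III. Preliminaries and Problem Formulation

### A. General Notations

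The Euclidean norm is $|\cdot|$, the coordinate vectors are $e_1,e_2$, and $x^\perp$ is $x$ rotated by a right angle. We write $z_+=\max\{z,0\}$. The notation $A\lesssim B$ means $A\le CB$, where $C$ depends only on the ratios $v/\rho$ and $Q/\sigma^2$ introduced below.

### B. Configurations and Filter

Following [1], robots $1,\dots,N$ start at known points and move according to

$$p_i^s=p_i^{s-1}+u_i^s+w_i^s,\qquad |u_i^s|\le v,\quad w_i^s\sim\mathcal N(0,\sigma^2I_2).$$

Robot 1 is the leader. Node 0 is an anchor at the origin. Two nodes within distance $\rho$ have a link, which provides one measurement of their distance per step with Gaussian noise of variance $Q$. All noises are independent. Robots may share a position, and there is no limit on the number of links per robot.

Let $\mathcal E^s$ be the link set at time $s$. Put $\xi_i^s=w_i^1+\dots+w_i^s$ and $\xi_0^s=0$. A centralized extended Kalman filter treats each link as a noisy measurement of

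$$\nu_{ij}^s\cdot(\xi_j^s-\xi_i^s), \tag{1}$$

where $\nu_{ij}^s$ is the unit vector between the linearization points. If these points coincide, any unit vector may be used.

Let $\Sigma^t$ be the leader's filter covariance at time $t$. By the information form of the filter, $\Sigma^t$ is the block for $y_1^t$ in the inverse of the matrix of the quadratic form

$$\mathcal A(y)=\frac1{\sigma^2}\sum_{s=1}^t\sum_{i=1}^N|y_i^s-y_i^{s-1}|^2+\frac1Q\sum_{s=1}^t\sum_{ij\in\mathcal E^s}\big(\nu_{ij}^s\cdot(y_j^s-y_i^s)\big)^2. \tag{2}$$

Here $y_i^s\in\mathbb R^2$ and $y_i^0=y_0^s=0$. Adding links can only decrease $\Sigma^t$, so $\operatorname{tr}\Sigma^t\le2\sigma^2t$.

### C. Plans and Link Models

An open-loop plan over a horizon $T$ determines nominal positions $x_i^s=p_i^s-\xi_i^s$. When evaluating a plan, we use these as the linearization points.

The leader's nominal path is given in advance and satisfies $|x_1^s|\le D$ and $|x_1^s-x_1^{s-1}|\le v/2$. The followers start within distance $D$ of the anchor. A plan is *admissible* if $|x_i^s|\le R$ for all $i$ and $s$. Set $d=D/\rho$ and $r=R/\rho$.

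We consider three link models:

1) *Bernoulli:* a link exists when the nominal distance is at most $\rho$.

2) *Exact:* a link exists when the true distance is at most $\rho$.

3) *Product:* links are independent, with the marginal probabilities of the exact model. This is the model of [1] with an error-free predictor.

For the two random models, Theorem 3 will assume

$$\rho^2\ge48\,\sigma^2T\ln(2NT). \tag{3}$$

**Relay planning problem:** Determine the smallest value of $J^t=\mathbb E\operatorname{tr}\Sigma^t$ over all admissible plans.

## IV. Floors on the Leader's Uncertainty

The bounds in this section do not need (3). Each comes from a displacement of the team that moves the leader but is hard to detect.

**Lemma 1.** *For every nonzero $y$, $\operatorname{tr}\Sigma^t\ge|y_1^t|^2/\mathcal A(y)$.*

*Proof.* For a unit vector $e$, the Cauchy–Schwarz inequality for the form (2) gives $(e\cdot y_1^t)^2\le(e^\top\Sigma^te)\,\mathcal A(y)$. Take $e$ parallel to $y_1^t$. ∎

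For example, take $y_i^t=e_1$ for all robots and $y_i^s=0$ for $s<t$. Only the last motion step and at most $N$ anchor links contribute, so

$$\operatorname{tr}\Sigma^t\ge\frac1{N(\sigma^{-2}+Q^{-1})}. \tag{4}$$

The other displacements are switched on gradually. For an integer $1\le\tau\le t$, define

$$a_s=\big(1-(t-s)/\tau\big)_+,\qquad 0\le s\le t. \tag{5}$$

### A. The Relay Floor

We need a displacement that rises from zero at the anchor to one at the leader. It must be flat across most links of a dense cluster, and it must change slowly even when clusters form and dissolve.

Let $q_i^s$ be any positions, with $q_0^s=0$, such that every link $ij\in\mathcal E^s$ has $|q_i^s-q_j^s|\le\rho$. Put $V_s=\max_i|q_i^s-q_i^{s-1}|$.

**Lemma 2.** *For every $\Delta\ge4\rho$ there are numbers $\phi_i^s\in[0,1]$ such that:*

1) *$\phi_i^s=0$ if $|q_i^s|\le\rho$, and $\phi_i^s=1$ if $|q_i^s|\ge\Delta$;*

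2) *$|\phi_i^s-\phi_i^{s-1}|\le4V_s/\Delta$;*

3) *at each time, $\phi$ differs across at most $2N^2\rho/\Delta$ links, and each difference is at most $4\rho/\Delta$.*

*Proof.* See Appendix A. ∎

**Theorem 1.** *Suppose $|q_1^t|\ge\Delta\ge4\rho$. For any linearization points and any integer $1\le\tau\le t$,*

$$\frac1{\operatorname{tr}\Sigma^t}\le\frac{2N}{\sigma^2\tau}+\frac{32N}{\sigma^2\Delta^2}\sum_{s=t-\tau+1}^tV_s^2+\frac{32\,\tau N^2\rho^3}{Q\Delta^3}. \tag{6}$$

*Proof.* Take $y_i^s=a_s\phi_i^se_1$, so that $|y_1^t|=1$. Only the last $\tau$ steps contribute to (2). At each of them,

$$|y_i^s-y_i^{s-1}|^2\le\Big(\frac1\tau+\frac{4V_s}\Delta\Big)^2\le\frac2{\tau^2}+\frac{32V_s^2}{\Delta^2}.$$

The links contribute at most $(2N^2\rho/\Delta)(4\rho/\Delta)^2/Q$ per step. Summing and applying Lemma 1 gives (6). ∎

Since (6) holds for every realization, it also constrains feedback planners, whatever link predictor or look-ahead they use.

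**Corollary 1.** *Consider any feedback planner, with links determined by the true positions. Define $c>0$ by*

$$c^2=\Big(v+\sigma\sqrt{2(1+\ln N)}\Big)^2+\frac{\sigma^2N\rho^3}{Q\Delta}.$$

*If $\Delta\ge4\max\{\rho,c\}$ and $t\ge\Delta/(2c)$, then*

$$\mathbb E\operatorname{tr}\Sigma^t\ge\Pr\big(|p_1^t|\ge\Delta\big)^2\,\frac{\sigma^2\Delta}{24Nc}.$$

*Proof.* Take $q=p$. The variables $|w_i^s|^2/(2\sigma^2)$ are independent unit exponentials, so the mean of their maximum over $i$ is at most $1+\ln N$. Hence $\mathbb EV_s^2$ is at most the first term of $c^2$.

Let $X$ be the right side of (6) with $\tau=\lceil\Delta/(4c)\rceil\le\Delta/(2c)$. Then

$$\mathbb EX\le\frac{2N}{\sigma^2}\Big(\frac1\tau+\frac{16\tau c^2}{\Delta^2}\Big)\le\frac{24Nc}{\sigma^2\Delta}.$$

On the event $B=\{|p_1^t|\ge\Delta\}$ we have $\operatorname{tr}\Sigma^t\ge1/X$. The claim follows from $\Pr(B)^2\le\mathbb E[\mathbf 1_B/X]\,\mathbb EX$. ∎

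When the second term of $c^2$ dominates, this floor is proportional to $(\Delta/N)^{3/2}$.

### B. The Rotation Floor

A rotation about the anchor changes neither the ranges nor the links. It can be detected only by comparing the robots' movements with their controls.

**Theorem 2.**

1) *Let $R<\infty$. For every admissible plan, all link sets and every $t\ge\lceil R/v\rceil$,*

$$\operatorname{tr}\Sigma^t\ge\frac{\sigma^2|x_1^t|^2}{4Nv(R+v)}. \tag{7}$$

2) *Consider any feedback planner and any estimator $\hat p$ of $p_1^t$. Both may use the initial positions, the ranges measured so far, and the presence or absence of links. Suppose $\sum_i\mathbb E|p_i^s|^2\le S$ and $\sum_i|u_i^s|^2\le U$ for all $s\le t$. Then, for every integer $1\le\tau\le t$,*

$$\sqrt{\mathbb E|\hat p-p_1^t|^2}\ge\frac{\mathbb E|p_1^t|}{2+\sqrt{\mathcal I}},\qquad \mathcal I=\frac1{\sigma^2\tau^2}\sum_{j=1}^\tau\big(\sqrt S+j\sqrt U\big)^2. \tag{8}$$

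*Proof.* For part 1, take $\tau=\lceil R/v\rceil$ and $y_i^s=a_s(x_i^s)^\perp$. Every link term in (2) vanishes. Each of the last $\tau$ increments of a robot has length at most $R/\tau+v\le2v$. Thus

$$\mathcal A(y)\le4Nv^2\tau/\sigma^2\le4Nv(R+v)/\sigma^2,$$

and Lemma 1 applies. Part 2 is proved in Appendix B. ∎

With $S=NR^2$, $U=Nv^2$ and $\tau=\lceil R/v\rceil$, we get $\mathcal I\le4Nv(R+v)/\sigma^2$. The obstruction in (7) is therefore present in the nonlinear problem as well.

## V. The Lever Formation: A Matching Plan

The covariance depends on the geometry only through the links and their directions. At fixed $Q/\sigma^2$, it is proportional to $\sigma^2$. In the construction we may therefore measure positions in units of $\rho$ and errors in units of $\sigma$, and write $\rho=\sigma=1$. Set $h=\min\{1,v\}/4$.

### A. Ferries and Bars

A *group* $G$ is a set of robots with the same nominal path. Let $\xi_G^s$ be the average of their errors. The leader and the anchor each count as a group of size one. A link is *short* if its nominal length lies in $(0,\tfrac12]$.

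Fix a time $t$. For a scalar or vector linear function $X$ of the errors, let $\|X\|$ be the root mean square error of its best estimate from the measurements (1) on all short links up to time $t$. This is a seminorm. Whenever all short links are present,

$$\operatorname{tr}\Sigma^t\le\|\xi_1^t\|^2. \tag{9}$$

Independence of the motion noises gives

$$\|\xi_G^s-\xi_G^{s'}\|^2\le2|s-s'|/|G|. \tag{10}$$

Suppose groups $G$ and $H$ are joined by short links in direction $\nu$ at time $s$. Averaging these measurements gives

$$\nu\cdot(\xi_H^s-\xi_G^s)+\text{noise of variance }Q/(|G||H|). \tag{11}$$

The formation has two kinds of component.

**Lemma 3 (ferry).** *Let a group $G$ of $n$ robots move with steps at most $v/2$, within radius $b\ge1$ of the anchor. There is a schedule for $n$ further robots, within radius $b+h$, that gives*

$$\|\xi_G^t\|^2\lesssim b/n$$

*once it has run for $O(b)$ steps.*

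**Lemma 4 (bar).** *Let $b\ge1$ and $n\ge3b$. Let $G$ and $H$ be groups of at least $n$ robots whose nominal distance stays in $(0,b]$. There is a schedule for at most $n$ further robots, on the segment between them, that gives*

$$\|\bar\nu\cdot(\xi_H^t-\xi_G^t)\|^2\lesssim\frac1n+\Big(\frac bn\Big)^{3/2}$$

*once it has run for $O(b)$ steps. Here $\bar\nu$ is a time average of the unit vectors from $G$ to $H$.*

*Proof of Lemmas 3 and 4.* See Appendix C. ∎

### B. The Formation

A ferry localizes a distant group only coarsely. Because that group is distant, its position still fixes an angle about the anchor accurately. Triangles of bars pass this angle inward, halving the inherited transverse error at each stage. The leader is finally measured against two *escorts*, where escort $E_j$ is a group following $x_1^s+he_j$ for $j=1,2$.

---

**Algorithm 1: Lever formation.** Let $C_1=1280^{12/5}$.

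1. If $N<C_1d$ or $r<16d$, use ferries only, and stop:
   - For $N\le4$, attach a ferry of one robot to the leader.
   - For $N\ge5$, form two escorts of $\lfloor(N-1)/4\rfloor$ robots and attach a ferry to each.
2. Let $n=\lfloor N/40\rfloor$. Let $K$ be the largest integer with $2^K\le\min\{\sqrt{N/d},\,r/(8d)\}$.
3. For $0\le k\le K$, set $n_k=\lfloor n2^{-k/6}\rfloor$ and $b_k=5d\,2^k$. Set $f_k=e_1$ for even $k$ and $f_k=e_2$ for odd $k$.
4. Park a group $O$ of $n$ robots at the origin. Park a group $P_k$ at $4d\,2^kf_k$, with $n_k$ robots for $k<K$ and $n$ robots for $k=K$. Attach ferries to $O$ and $P_K$.
5. Join each $P_k$ to $O$, and also to $P_{k-1}$ if $k\ge1$, by bars with parameters $(b_k,n_k)$.
6. Form two escorts of $n$ robots. Join each to $P_0$ and $P_1$ by bars with parameters $(b_1,n_1)$.

---

Each follower first travels in a straight line to join its schedule. Unused followers stay where they started.

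### C. The Optimal Scaling

**Theorem 3.** *There is a constant $C$, depending only on $v/\rho$ and $Q/\sigma^2$, with the following property. In the setting of Section III, let $N\ge2$, $D\ge16\rho$ and $2D\le R\le\infty$. Use the Bernoulli model, or use the exact or product model under (3). Define*

$$\Psi=\frac1N+\min\Big\{\frac dN,\Big(\frac dN\Big)^{3/2}\Big\}+\frac{d^2}{Nr},\qquad t_0=C\big(d+\sqrt{dN}\big).$$

1) *Every admissible plan has $J^t\ge\sigma^2\Psi/C$ at every $t\in[t_0,T]$ with $|x_1^t|\ge D/2$.*

2) *Algorithm 1 gives an admissible plan with $J^t\le C\sigma^2\Psi$ at every $t\in[t_0,T]$.*

*Proof.* **Random links.** We use the original units in this step. Call an outcome *regular* if, up to time $T$, every pair at nominal distance at most $\rho/2$ is linked and no pair at nominal distance above $2\rho$ is linked. The Bernoulli model is always regular.

In the exact model, a given pair violates regularity at a given time with probability at most

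$$\Pr\big(|\xi_i^s-\xi_j^s|>\rho/2\big)\le e^{-\rho^2/(16\sigma^2T)}\le(2NT)^{-3}.$$

The product model has the same marginals. In either model, a union bound over at most $N^2T$ links shows that irregular outcomes have probability at most $1/(8NT^2)$. They contribute at most $\sigma^2/N$ to $J^t$. It therefore suffices to prove both bounds for $\operatorname{tr}\Sigma^t$ on regular outcomes. We now return to normalized units.

**Lower bound.** The term $1/N$ follows from (4).

Apply Theorem 1 to the nominal positions, with link range $2$ and $\Delta=d/2$. This gives

$$\frac1{\operatorname{tr}\Sigma^t}\lesssim N\Big(\frac1\tau+\frac\tau{\tau_*^2}\Big),\qquad\tau_*=\min\{d,\;d^{3/2}N^{-1/2}\}.$$

The second term of $\Psi$ equals $\tau_*/N$. If $\tau_*\ge1$, take $\tau=\lfloor\tau_*\rfloor\le t_0$. If $\tau_*<1$, this term is already covered by (4).

If $r\le d+\sqrt{dN}$, then $t_0\ge\lceil r/v\rceil$ for large $C$, and (7) gives the third term. If $r>d+\sqrt{dN}$, the third term is smaller than the second. This proves part 1.

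**Upper bound with ferries only.** In the case of line 1, $\Psi\gtrsim d/N$. All scheduled positions lie within radius $d+2h\le r$, and deployment takes $O(d)$ steps.

For $N\le4$, Lemma 3 gives $\|\xi_1^t\|^2\lesssim d/N$ directly. For $N\ge5$, it gives $\|\xi_{E_j}^t\|^2\lesssim d/N$ for both escorts. By (11),

$$\|e_j\cdot\xi_1^t\|\le\|\xi_{E_j}^t\|+\sqrt{Q/|E_j|},\qquad j=1,2. \tag{12}$$

Together with (9), this settles the case.

**Feasibility of the lever.** In the remaining case, $K\ge1$. The number of followers used is at most

$$10n+3n\sum_{k\ge0}2^{-k/6}<38n\le N-1.$$

The bars $OP_k$ and $P_{k-1}P_k$ have lengths $4d\,2^k$ and $2\sqrt5\,d\,2^k$, both at most $b_k$. The escort bars have lengths in $(0,b_1]$. Since $N\ge C_1d$,

$$n\ge N/80\ge16d\,(N/d)^{7/12}\ge16d\,2^{7k/6}\qquad(k\le K).$$

Hence $n_k\ge3b_k$, as Lemma 4 requires, and $n_k\gtrsim N2^{-k/6}$.

All scheduled positions lie within radius $4d\,2^K+h\le\min\{r,5\sqrt{dN}\}$. The plan is therefore admissible. For large $C$, deployment and the start-up periods of Lemmas 3 and 4 end by time $t_0$.

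**Accuracy of the lever.** Put $\eta^2=1/N+(d/N)^{3/2}$. Since $N\ge d$, we have $\eta^2\le\Psi$. By Lemma 4, a bar of index $k$ measures its axial component with error

$$\lesssim\Big(\frac1{n_k}+\Big(\frac{b_k}{n_k}\Big)^{3/2}\Big)^{1/2}\lesssim2^{7k/8}\eta. \tag{13}$$

Write $X_k=\xi_{P_k}^t$. Define the radial and transverse errors

$$\alpha_k=\|f_k\cdot X_k\|,\qquad\beta_k=\|f_{k+1}\cdot X_k\|.$$

Lemma 3 with $b=1$ gives $\|\xi_O^t\|\lesssim\eta$. The bar $OP_k$ then gives $\alpha_k\lesssim2^{7k/8}\eta$.

For $k<K$, the bar $P_kP_{k+1}$ is parallel to $2f_{k+1}-f_k$. Thus

$$\delta_k=(2f_{k+1}-f_k)\cdot(X_{k+1}-X_k)$$

satisfies $\|\delta_k\|\lesssim2^{7k/8}\eta$. Rearranging its definition gives

$$f_{k+1}\cdot X_k=f_{k+1}\cdot X_{k+1}+\tfrac12\big(f_k\cdot X_k-f_k\cdot X_{k+1}-\delta_k\big).$$

Since $f_k=f_{k+2}$, the triangle inequality yields

$$\beta_k\le\tfrac12\beta_{k+1}+O(2^{7k/8}\eta). \tag{14}$$

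The series $\sum_k2^{-k}2^{7k/8}$ converges, so iterating (14) gives $\beta_0+\beta_1\lesssim\eta+2^{-K}\beta_K$. The outer ferry gives $\beta_K^2\lesssim2^Kd/N$. By the maximality of $K$,

$$4^{-K}\beta_K^2\lesssim2^{-K}\frac dN\lesssim\Big(\frac dN\Big)^{3/2}+\frac{d^2}{Nr}.$$

Therefore $\|X_0\|^2+\|X_1\|^2\lesssim\Psi$.

Finally, each escort stays within radius $5d/4$. Its unit direction to $P_0$ has first coordinate at least $0.9$ and second coordinate at most $5/16$ in absolute value. The same holds for $P_1$ with the coordinates exchanged. These inequalities survive time averaging, so the two averaged bar directions form a matrix with a uniformly bounded inverse. By (13),

$$\|\xi_{E_j}^t\|\lesssim\|X_0\|+\|X_1\|+\eta\lesssim\sqrt\Psi.$$

Equations (12) and (9) complete part 2. ∎

## VI. Consequences for the Patrol Task

### A. Large Teams

Table I lists the regimes of Theorem 3.

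**Table I.** Order of the optimal $J^t/\sigma^2$, and of the radius needed to attain the unconfined optimum.

| | $d\le N^{1/3}$ | $N^{1/3}\le d\le N$ | $d\ge N$ |
|---|---|---|---|
| Followers within $R=2D$ | $d/N$ | $d/N$ | $d/N$ |
| Unconfined followers | $1/N$ | $(d/N)^{3/2}$ | $d/N$ |
| Necessary and sufficient $r$ | $d^2$ | $\sqrt{dN}$ | $d$ |

At $d=N^{1/3}$, every plan that keeps its relays within a fixed multiple of the patrol radius is worse than optimal by a factor of order at least $N^{1/3}$. By contrast, under (3), a single plan is within a constant factor of optimal in all three link models, and it uses no link probabilities.

The exponent $3/2$ depends on dense ranging. If each robot may use only a bounded number of links per step, the link count in the proof of Theorem 1 is $O(N)$. The relay floor then becomes $\Omega(\sigma^2d/N)$.

### B. The Two-Robot Experiment

The patrol experiment of [1] has a short distance and substantial noise, so it lies outside Theorem 3. Bound (8) still applies. Reading the noise parameter of [1] as a variance gives $\sigma^2=0.04$, and the two step limits give $U=0.5^2+0.7^2$.

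Suppose both robots keep a root mean square distance of at most 9 m from the anchor, so that $S=162$. Taking $\tau=25$ gives $\mathcal I<611$. At any $t\ge25$ with $\mathbb E|p_1^t|\ge6$ m, every planner and estimator then has root mean square error above $0.22$ m.

For scale, [1] reports $1.07$ m with the Bernoulli predictor and $0.81$ m with APSE. Those figures are averages over entire runs, so the comparison is only indicative.

## VII. Conclusions and Future Works

This paper bounded what any planner can achieve in the single-anchor relay task. Under the assumptions of Theorem 3, three conclusions follow:

1) The optimal leader covariance is determined up to a constant factor for all team sizes, patrol distances and confinement radii.

2) For unconfined followers and $N^{1/3}\le d\le N$, it decreases as $N^{-3/2}$.

3) This rate requires followers at distance of order $\sqrt{dN}$, which is far beyond the leader when $N\gg d$.

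The constants in the construction are large and have not been optimized. For random links, the upper bound is open loop and needs (3); a matching feedback plan at a fixed noise level remains open. The relay floor also concerns the filter covariance, which, as in [1], ignores the information carried by the presence or absence of a link. Such information cannot beat the rotation floor (8). Whether it can improve the exponent $3/2$ is open.

## Appendix A: Proof of Lemma 2

Put $\ell_i^s=|q_i^s|$ and $\lambda=\Delta/(2N)$. For $z,\ell\ge0$, define

$$g_s(z)=z-\lambda\,\#\{1\le i\le N:\ell_i^s<z\},\qquad Y_s(\ell)=\max_{0\le z\le\ell}g_s(z).$$

The maximum exists because $g_s$ is upper semicontinuous. The counting function is nondecreasing, so $Y_s$ is nondecreasing and 1-Lipschitz. Also,

$$(\ell-\Delta/2)_+\le Y_s(\ell)\le\ell.$$

Let $\phi_i^s$ be $4\big(Y_s(\ell_i^s)-\rho\big)/\Delta$, clipped to $[0,1]$. Property 1 follows from the last display and $\Delta\ge4\rho$.

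For property 2, take $z\in[V_s,\ell_i^s]$. Every robot $k$ with $\ell_k^{s-1}<z-V_s$ has $\ell_k^s<z$. Since $z-V_s\le\ell_i^{s-1}$,

$$g_s(z)\le g_{s-1}(z-V_s)+V_s\le Y_{s-1}(\ell_i^{s-1})+V_s.$$

For $z<V_s$, the same final bound follows from $g_s(z)\le z$. Hence $Y_s(\ell_i^s)\le Y_{s-1}(\ell_i^{s-1})+V_s$. Exchanging the two times proves property 2.

For property 3, fix $s$ and omit it from the notation. The bound on each difference follows from the Lipschitz property. Anchor links have difference zero by property 1.

For each robot $j$, choose a maximizer $z_j$ of $g$ on $[0,\ell_j]$, and put $z_j'=(z_j-\rho)_+$. Suppose $i$ is linked to $j$ and $\phi_i<\phi_j$. Then $Y(\ell_i)<g(z_j)$, which forces $\ell_i<z_j$. Moreover, $\ell_i\ge\ell_j-\rho\ge z_j-\rho$. Thus $\ell_i\in[z_j',z_j)$.

The inequality $g(z_j)\ge g(z_j')$ reads

$$\lambda\,\#\{i:z_j'\le\ell_i<z_j\}\le z_j-z_j'\le\rho.$$

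Each $j$ therefore has at most $\rho/\lambda=2N\rho/\Delta$ such neighbors. Summing over $j$ proves property 3. ∎

## Appendix B: Proof of Theorem 2, Part 2

Let $\varepsilon^2=\mathbb E|\hat p-p_1^t|^2$, which we may assume finite. Condition on the ranging noises of all potential links and on any internal randomness of the planner and estimator. The controls and $\hat p$ are then functions of the distances between nodes. The trajectory $p=(p_i^s)$ has density

$$\pi(p)\propto\exp\Big(-\frac1{2\sigma^2}\sum_{s,i}|p_i^s-p_i^{s-1}-u_i^s(p)|^2\Big).$$

Let $\mathcal R_\theta$ rotate all positions at time $s$ about the anchor by the angle $a_s\theta$, with $a_s$ from (5). This map preserves Lebesgue measure, the initial positions and all distances between nodes at each time. It therefore leaves the controls and $\hat p$ unchanged. Using $w\cdot w^\perp=0$, we obtain

$$\zeta:=-\frac{d}{d\theta}\log\pi(\mathcal R_\theta p)\Big|_{\theta=0}=\frac1{\sigma^2}\sum_{s,i}w_i^s\cdot\big((a_s-a_{s-1})p_i^{s-1}+a_su_i^s\big)^\perp.$$

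The coefficient of $w_i^s$ is determined before step $s$, so the terms are uncorrelated. Minkowski's inequality gives

$$\mathbb E\zeta^2=\frac1{\sigma^2}\sum_{s,i}\mathbb E\big|(a_s-a_{s-1})p_i^{s-1}+a_su_i^s\big|^2\le\mathcal I.$$

Let $\hat e=\hat p/|\hat p|$, with $\hat e=e_1$ if $\hat p=0$, and put $W(p)=\hat e^\perp\cdot p_1^t$. Then $|W|\le|\hat p-p_1^t|$. Since $a_t=1$,

$$\frac d{d\theta}W(\mathcal R_\theta p)\Big|_{\theta=0}=\hat e\cdot p_1^t\ge|p_1^t|-2|\hat p-p_1^t|.$$

The integral $\int W(\mathcal R_\theta p)\,\pi(\mathcal R_\theta p)\,dp$ does not depend on $\theta$. Its integrand is smooth in $\theta$. Because the controls are bounded, its derivative is dominated by a polynomial times a Gaussian in $p$.

Differentiating at zero and removing the conditioning gives $\mathbb E[\hat e\cdot p_1^t]=\mathbb E[W\zeta]$. Hence

$$\mathbb E|p_1^t|-2\varepsilon\le\varepsilon\sqrt{\mathcal I},$$

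which is (8). ∎

## Appendix C: Proofs of Lemmas 3 and 4

*Lemma 3.* Let $\tau=\lceil(b+2h)/v\rceil+1$. For integers $k$ and $j=1,2$, place the ferry group $F$ at $he_j$ at time $2k\tau+j$. Place it at offset $he_j$ from $G$ at time $(2k+1)\tau+j$. Between these times, it moves along straight segments at constant speed.

Each long trip has length at most $b+2h$ and takes $\tau-1$ steps. Each change of offset needs a step of at most $v/2+\sqrt2h\le v$. The schedule is therefore feasible.

Fix $j$. Let $s'\le t$ be the latest meeting with $G$ at offset $he_j$, and let $s=s'-\tau$ be the corresponding anchor visit. Then $t-s'<2\tau$, and

$$e_j\cdot\xi_G^t=e_j\cdot\xi_F^s+e_j\cdot(\xi_F^{s'}-\xi_F^s)+e_j\cdot(\xi_G^{s'}-\xi_F^{s'})+e_j\cdot(\xi_G^t-\xi_G^{s'}).$$

By (11), the first and third terms have seminorm at most $\sqrt{Q/n}$. By (10), the other two have seminorm at most $2\sqrt{\tau/n}$. Since $\tau\lesssim b$, the lemma follows. ∎

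*Lemma 4.* Divide the segment from $G$ to $H$ into $\kappa=\lceil2b\rceil\le3b$ equal parts. Place $m=\lfloor n/\kappa\rfloor\ge n/(2\kappa)$ robots at each interior division point. These points are fixed convex combinations of the endpoints, so they obey the speed limit. Consecutive groups are joined by short links with a common direction $\nu^s$.

Add the averaged measurements (11) along the segment. The interior errors cancel, leaving

$$\nu^s\cdot(\xi_H^s-\xi_G^s)+\text{noise of variance at most }\kappa Q/m^2\le108\,Qb^3/n^2.$$

Average this quantity over the last $\tau=\lceil b^{3/2}n^{-1/2}\rceil\le b+1$ steps, and let $\bar\nu$ be the average of $\nu^s$ over the same steps. The measurement noises are independent across time. By (10), replacing $\xi_H^s-\xi_G^s$ with its value at time $t$ changes the average by at most $2\sqrt{2\tau/n}$ in seminorm. Thus

$$\|\bar\nu\cdot(\xi_H^t-\xi_G^t)\|^2\lesssim\frac{b^3}{n^2\tau}+\frac\tau n\lesssim\frac1n+\Big(\frac bn\Big)^{3/2}.\qquad∎$$
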